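\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\hP}{\hat P}
\newcommand{\hH}{\hat H}
\newcommand{\hZ}{\hat Z}
\newcommand{\hY}{\hat Y}
\newcommand{\hw}{\hat\omega}
\newcommand{\rgt}{\mathtt{rgt}}
\newcommand{\Pred}{\operatorname{Pred}}
\newcommand{\Proj}{\operatorname{Proj}_{\MM}}

\title{A Short Proof of the $T^{2/3}$ Regret Bound\\ for Data-Driven Adversarial Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
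\maketitle

\begin{abstract}
We revisit the $\tilde{\mathcal O}(T^{2/3})$ regret bound of Liu and Chen for Hankel-matrix control of an unknown linear system with adversarial disturbances and convex costs, and give a short proof for the same algorithm. A least-squares identity shows that the learned predictor is close to the plant as an operator on bounded signals, and the regret follows from this one estimate. The original statement needs two corrections, which we justify by counterexamples. A lower-order term must depend on how controllable the plant is, and a random probing input must be long enough for the confidence level. With these corrections we obtain the original rate and failure probability, with a leading constant polynomial in the original parameters.
\end{abstract}

\section{Introduction}

Data-driven control replaces a parametric model by recorded trajectories. Its basis is the fundamental lemma \cite{willems}: the windows of one sufficiently rich, noise-free trajectory of a controllable linear system span all its trajectories of that length. Adversarial online control is a demanding test of this idea. The disturbances and costs follow no statistical law, noise-free data are unavailable, and the learner is compared with the best policy in hindsight.

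Model-based methods for this problem are well developed. Agarwal et al.\ \cite{agarwal} obtain $\tilde{\mathcal O}(\sqrt T)$ regret for known systems. For unknown systems, $\tilde{\mathcal O}(T^{2/3})$ is reached in \cite{hks} by estimating the system matrices and in \cite{ssh} by estimating Markov parameters. On the data-driven side, \cite{nonhoff} bounds regret in terms of the variation of the costs. Liu and Chen \cite{lc} give a Hankel-matrix algorithm for adversarial costs. Their main result \cite[Theorem 3]{lc} asserts regret $\tilde{\mathcal O}(C\delta T^{2/3})$ with probability $1-4e^{-\delta^2}$, for a polynomial constant $C$. Its proof has seven lemmas. They involve two random-matrix estimates, a three-factor expansion of a pseudoinverse, a joint induction on states and disturbance errors, and perturbation bounds for matrix powers. The model-based theorems do not replace that proof, because the Hankel predictor is recursive and its errors feed back into it.

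\medskip
\emph{Can the regret of this algorithm be derived from a single estimate on its predictor?}
\medskip

We show that it can. First, we observe that the algorithm's disturbance estimator subtracts from the state a fixed linear filter of the inputs. The filter can therefore be studied without the closed loop, and one least-squares identity bounds its error for all time. Second, we run the regret argument through the true plant, so that the impulse response of the estimated system is never needed. This removes all four devices listed above. Apart from linear algebra, the only result we quote is Azuma's inequality for vectors. Third, we account for the conditioning of the data, which is lost in \cite{lc}. As a result our statement differs from the printed one in two places, and Section~\ref{sec:nec} shows that the printed one fails in both.

Several ingredients are borrowed. The closed-loop bound and regret decomposition in Lemma~\ref{lem:rgt} adapt \cite{ssh}, without its truncation of memory, and use the slowly moving iterates of \cite{agarwal} and the gradient descent analysis of \cite{zinkevich}. Subtracting a model's response from the measurement is the idea of internal model control \cite{imc}. The least-squares identity is classical, and related error bounds for noisy data appear in \cite{coulson,kaviani}. Lemma~\ref{lem:probe} uses the Cayley--Hamilton filter of \cite{green,berberich}, applied to a power of the system matrix as in \cite{sbr}.

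Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} contains the theorem, Section~\ref{sec:nec} the counterexamples, and Section~\ref{sec:con} concludes. The appendices give the remaining proofs in full.

\emph{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $Z^+$ for the pseudoinverse. A \emph{signal} is a sequence $(v_t)_{t\in\mathbb Z}$ that vanishes for $t<0$; finite sequences are padded with zeros. We put $\|v\|_\infty=\sup_t\|v_t\|$ and use the same symbol for the induced operator norm. The column $(v_a;\dots;v_b)$ is $v_{a:b}$. For a sequence of length $N$, the Hankel matrix $\Hk_k(v)$ has columns $v_{i:i+k-1}$, $0\le i\le N-k$. The sequence is \emph{persistently exciting of order $k$} if $\Hk_k(v)$ has full row rank.

\section{Problem Formulation and Preliminaries}\label{sec:prob}

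\subsection{Problem Formulation}

The plant is
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad x_t\in\R^n,\quad u_t\in\R^m,
\]
with $A,B$ unknown. After playing $u_t$, the learner sees $x_{t+1}$ and the function $c_t$, and pays $c_t(u_t,x_t)$. The following hypotheses are those of \cite{lc}. The independence in Assumption~\ref{as:w} is stated there in Section 4.1.

\begin{assumption}\label{as:AB}
$(A,B)$ is controllable, and $\|A^k\|\le\rho^k$ for all $k$, where $0<\rho<1$.
\end{assumption}
\begin{assumption}\label{as:w}
$\|w_t\|\le\varepsilon$. During exploration the disturbances are independent of the learner's random draws.
\end{assumption}
\begin{assumption}
Each $c_t$ is convex and differentiable, with $\|\nabla c_t\|\le G$.
\end{assumption}
\begin{assumption}
The policy parameters $M=[M^{(1)},\dots,M^{(L)}]$, $M^{(i)}\in\R^{m\times n}$, range over a closed convex set $\MM$ on which $\|M^{(i)}\|\le D$.
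\end{assumption}
\begin{assumption}\label{as:LN}
The memory $L$ and the data length $N$ satisfy $L=\log T\ge 2n$ and $(m+n+1)L\le N<T^{2/3}$.
\end{assumption}

Set
\[
\beta=\frac{\|B\|}{1-\rho},\qquad W=\frac{\varepsilon}{1-\rho},\qquad
\sigma=\min\bigl\{1,\ \sigma_{\min}[B,AB,\dots,A^{n-1}B]\bigr\}>0 .
\]
Define the plant operator $P$ and the accumulated disturbance $\omega$ by
\[
(Pv)_t=\sum_{k\ge1}A^{k-1}Bv_{t-k},\qquad \omega_t=\sum_{k\ge1}A^{k-1}w_{t-k}.
\]
Our $\omega_t$ is the $\boldsymbol w_{t-1}$ of \cite{lc}. Then
\begin{equation}\label{eq:plant}
x=Pu+\omega,\qquad \|P\|_\infty\le\beta,\qquad\|\omega\|_\infty\le W .
\end{equation}
Write $(M*\omega)_t=\sum_{i=1}^LM^{(i)}\omega_{t+1-i}$. The accumulated disturbance-action controller with parameter $M$ has inputs $u^M=M*\omega$ and states $x^M=Pu^M+\omega$. The regret is
\[
\rgt_T=\sum_t c_t(u_t,x_t)-\min_{M\in\MM}\sum_t c_t(u^M_t,x^M_t),
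\]
where the sums cover all $T$ rounds. As in \cite{lc}, the state and the clock are reset before each exploration rollout and before commitment. The comparator faces the same resets, disturbances and costs.

\subsection{Non-Parametric Representation}

The \emph{window} of an input signal $v$ at time $s\in\mathbb Z$ is $b_s(v)=(v_{s:s+L-1};(Pv)_s)$. Iterating the dynamics gives
\begin{equation}\label{eq:H}
(Pv)_{s+L-1}=Hb_s(v),\qquad H=[\,A^{L-2}B,\ \dots,\ B,\ 0,\ A^{L-1}\,].
\end{equation}
A \emph{probe} is an input $u^d=u^d_{0:N-1}$ of Euclidean norm one. Its clean trajectory is $x^d=Pu^d$, and its data matrices are
\begin{equation}\label{eq:Z}
Z=\begin{bmatrix}\Hk_L(u^d)\\ x^d_0\ \cdots\ x^d_{N-L}\end{bmatrix},\qquad
Y=[\,x^d_{L-1}\ \cdots\ x^d_{N-1}\,].
\end{equation}
The columns of $Z$ are $b_0(u^d),\dots,b_{N-L}(u^d)$, so $Y=HZ$.

\begin{definition}\label{def:k}
Let $\kappa\ge1$. A probe is \emph{$\kappa$-exciting} if every window $b_s(v)$ with $\|v\|_\infty\le1$ equals $Z\alpha$ for some $\alpha$ with $\|\alpha\|\le\kappa$.
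\end{definition}

This quantifies the requirement in \cite{lc} that $Z$ have full row rank. Every probe meeting that requirement is $\kappa$-exciting with $\kappa=\max\{1,(\sqrt L+\beta)\|Z^+\|\}$. The \emph{random probe} of \cite{lc} has independent terms $u^d_t$, uniform on the sphere of radius $N^{-1/2}$ in $\R^m$, and is drawn independently of the rollouts.

\section{The Data-Driven Online Control Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is \cite[Algorithm 4]{lc} in our notation, with its subroutines AccNoise and PiTraj written out. Exploration takes $T_s=\min\{T,NI_0\}$ rounds, and the run ends after $T$ rounds in total.

\begin{algorithm}[ht]
\caption{Data-driven online adaptive control \cite{lc}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{\emph{Stage 1}: Exploration}
\For{$i=1,\dots,I_0$}
\State Reset, apply a fresh uniform $u^{(i)}\in\{\pm1\}^{mN}$, and record $x^{(i)}=x_{1:N}$.
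\EndFor
\State Set $\hat x^d_0=0$ and $\hat x^d_{1:N}=I_0^{-1}\sum_i\langle u^{(i)},u^d\rangle\,x^{(i)}$.
\State Form $\hZ,\hY$ as in \eqref{eq:Z}, with $\hat x^d$ in place of $x^d$.
\State Let $\Pred(b)=\hY\alpha$, where $\alpha$ is the least-norm solution of $\hZ\alpha=b$.
\Statex \textbf{\emph{Stage 2}: Commitment}
\State Reset. Set $\hw_0=0$, $M_0=\Proj(0)$ and $\lambda=2LD/(G\sqrt T)$.
\For{$t=0,\dots,T-T_s-1$}
\State Play $u_t=(M_t*\hw)_t$ and observe $x_{t+1}$ and $c_t$.
\State (AccNoise) $\hw_{t+1}=x_{t+1}-\Pred(u_{t-L+2:t};\,0;\,x_{t-L+2}-\hw_{t-L+2})$.
\State (PiTraj) As functions of $M$, set $\tilde u=M*\hw$, $\tilde x_0=0$ and, for $1\le s\le t$,
\Statex \hspace{5em}$\tilde x_s=\hw_s+\Pred(\tilde u_{s-L+1:s};\,\tilde x_{s-L+1}-\hw_{s-L+1})$.
\State With $f_t(M)=c_t(\tilde u_t(M),\tilde x_t(M))$, set $M_{t+1}=\Proj(M_t-\lambda\nabla f_t(M_t))$.
\EndFor
\end{algorithmic}
\end{algorithm}

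The least-norm choice of $\alpha$, and the zero standing for the input not yet played, follow \cite[Appendix B]{lc}. Starting from $M_0=0$, as is done there, gives the same run, because $u_0=0$ and $f_0$ is constant.

\section{Theoretical Analysis}\label{sec:main}

Put
\[
C_0=\frac{24mN(\beta+W)}{1-\rho},\quad
I_*=\Bigl(\frac{C_0\kappa\delta(1+2LD)}{\sigma}\Bigr)^2,\quad
r=\Bigl\lceil\frac{\ln 3n}{1-\rho}\Bigr\rceil,\quad \ell=L+nr .
\]

\begin{theorem}\label{thm}
Let Assumptions \ref{as:AB}--\ref{as:LN} hold, let $\delta\ge1$, and run Algorithm~\ref{alg} with $I_0=\lceil\max\{T^{2/3}/N,\,I_*\}\rceil$.
\begin{enumerate}
\item[(i)] For any $\kappa$-exciting probe, with probability at least $1-2e^{-\delta^2}$ the algorithm is well defined and
\[
\rgt_T\le C\kappa\delta\,\bigl(T^{2/3}+\sqrt T/\sigma\bigr).
\]
\item[(ii)] For the random probe with $N\ge32m^2\delta^2\ell^2$, take $\kappa=6\sqrt{m\ell}$ in $I_*$. With probability at least $1-4e^{-\delta^2}$ the algorithm is well defined and
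\[
\rgt_T\le C'\delta\,\bigl(T^{2/3}+\sqrt T/\sigma\bigr).
\]
\end{enumerate}
Here $C,C'=\operatorname{poly}\bigl((1-\rho)^{-1},\varepsilon,m,n,D,G,N,\|B\|\bigr)$. The term $\sqrt T/\sigma$ can be deleted if $T^{2/3}\ge NI_*$, and it is at most $T^{2/3}$ if $T\ge\sigma^{-6}$.
\end{theorem}

For fixed $\delta$ and a fixed plant, (ii) allows $N=\mathcal O(\log^2T)$, so the regret is $\tilde{\mathcal O}(T^{2/3})$. The condition $\delta\ge1$ loses nothing, since otherwise $1-4e^{-\delta^2}<0$. The statement of \cite[Theorem 3]{lc} leaves the threshold for $I_0$ blank. Our choice has the same form as the one made in its proof.

The proof has three steps. Averaging makes $\hat x^d$ close to $x^d$. This makes the predictor close to $P$. Any predictor close to $P$ gives small regret. A separate lemma bounds $\kappa$ for part (ii).

\subsection{The Predictor as a Filter}

Suppose $\hZ$ has full row rank. Then $\Pred(b)=\hH b$ with $\hH=\hY\hZ^+$. For $\theta\in\{0,1\}$, define a linear operator $z=\hP_\theta v$ by
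\begin{equation}\label{eq:filter}
z_t=0\quad(t\le0),\qquad z_t=\hH\,(v_{t-L+1:t-1};\ \theta v_t;\ z_{t-L+1})\quad(t\ge1).
\end{equation}
AccNoise is this recursion for $z=x-\hw$, and PiTraj is this recursion for $z=\tilde x-\hw$. Hence
\begin{equation}\label{eq:imc}
\hw=x-\hP_0u=\omega+(P-\hP_0)u,\qquad \tilde x(M)=\hP_1(M*\hw)+\hw .
\end{equation}
The analysis in \cite{lc} zeroes the last input in PiTraj as well. That replaces $\hP_1$ by $\hP_0$ and changes nothing below.

\subsection{Estimation Errors}\label{sec:est}

Let $\delta_d=\|\hat x^d_{1:N}-x^d_{1:N}\|$.

\begin{lemma}\label{lem:est}
For any probe, $\delta_d\le3mN(\beta+W)\delta/\sqrt{I_0}$ with probability at least $1-2e^{-\delta^2}$.
\end{lemma}

The next lemma is the central step. It involves neither the controller nor the disturbances of Stage 2.

\begin{lemma}\label{lem:pred}
Suppose the probe is $\kappa$-exciting, $0\le\eta\le\sigma$ and $\delta_d\le(1-\rho)\eta/(8\kappa)$. Then $\hZ$ has full row rank, and $\|\hP_\theta-P\|_\infty\le\eta$ for $\theta=0,1$.
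\end{lemma}

\begin{lemma}\label{lem:probe}
A probe with $\Hk_\ell(u^d)\Hk_\ell(u^d)^\top\succeq I/(4m)$ is $6\sqrt{m\ell}$-exciting. If $\delta\ge1$ and $N\ge32m^2\delta^2\ell^2$, the random probe satisfies this inequality with probability at least $1-2e^{-\delta^2}$.
\end{lemma}

\subsection{Regret Decomposition and Final Result}\label{sec:rgt}

\begin{lemma}\label{lem:rgt}
Suppose $\hZ$ has full row rank and $\|\hP_\theta-P\|_\infty\le\eta\le1/(1+2LD)$ for $\theta=0,1$. Then the regret of Stage 2 against any $M\in\MM$ is at most $C_1\sqrt T+C_2\eta T$, where
\[
C_1=GD\Bigl(n+\frac{12L^2W^2(2+\beta)^2}{1-\rho}\Bigr),\qquad
C_2=2GLDW\bigl(4+(1+\beta)LD\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
In Stage 1, $\|u-u^M\|_\infty\le\sqrt m+LDW$ and $x-x^M=P(u-u^M)$. Each round therefore adds at most $C_3=G(1+\beta)(\sqrt m+LDW)$ to the regret.

Let $\eta=C_0\kappa\delta/\sqrt{I_0}$. Since $I_0\ge I_*$, we have $\eta\le\sigma/(1+2LD)$. If Stage 2 takes place, Lemma~\ref{lem:est} gives $\delta_d\le(1-\rho)\eta/(8\kappa)$ with probability at least $1-2e^{-\delta^2}$, and then Lemmas~\ref{lem:pred} and~\ref{lem:rgt} apply. So, with at least that probability,
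\[
\rgt_T\le C_3T_s+C_1\sqrt T+C_2\eta T .
\]
The choice of $I_0$ and the bound $N<T^{2/3}$ give
\[
\eta T\le C_0\kappa\delta\sqrt N\,T^{2/3},\qquad
T_s\le2T^{2/3}+\min\{T,NI_*\}\le2T^{2/3}+\sqrt{NI_*T}.
\]
If $T^{2/3}\ge NI_*$, then simply $T_s\le2T^{2/3}$. This proves (i) with
\[
C=C_1+2C_3+C_0\sqrt N\bigl(C_2+(1+2LD)C_3\bigr),
\]
which is polynomially bounded because $L\le N$.

For (ii), apply Lemma~\ref{lem:probe}, condition on the probe, and use (i). Since $\ell\le N$, we may take $C'=6\sqrt{mN}\,C$.
\end{proof}

\begin{remark}\label{rem}
A designed probe removes the link between $N$ and $\delta$. Let $u^d_{j\ell-1}=e_j/\sqrt m$ for $j=1,\dots,m$, where $e_j$ is the $j$th coordinate vector, and let all other terms vanish. If $N\ge(m+1)\ell$, the first $m\ell$ columns of $\sqrt m\,\Hk_\ell(u^d)$ form a permutation matrix. By Lemma~\ref{lem:probe} and part (i), the conclusion of (ii) then holds for every $\delta\ge1$. Once $L\ge(m+1)r$, this covers every $N$ allowed by Assumption~\ref{as:LN}.
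\end{remark}

\section{Necessity of the Corrections}\label{sec:nec}

The printed form of \cite[Theorem 3]{lc} has no dependence on $\sigma$ and no relation between $N$ and $\delta$. The conditioning of the data is lost in \cite[Appendices C.2 and C.3]{lc}, where $1/\|ZZ^\top\|$ is used as an upper bound for $\|(ZZ^\top)^{-1}\|$; in general it is only a lower bound. A scalar example shows that the statement itself must change.

\begin{proposition}\label{prop}
Let $m=n=1$, $A=0$, $B\in(0,1]$, $\rho=\varepsilon=\frac12$, $\MM=\{[1,0,\dots,0]\}$ and $c_t(u,x)=\sqrt{1+u^2}$. Fix $T,L,N$ as in Assumption~\ref{as:LN} and use the random probe. In Stage 2 let $w_0=\frac12$ and $w_t=0$ for $t\ge1$.
\begin{enumerate}
\item[(a)] If $NI_0>T/2$, every completed run has $\rgt_T\ge T/8-2$.
\item[(b)] If $NI_0\le T/2$, then with probability at least $2^{1-N}$ the algorithm meets an equation $\hZ\alpha=b$ that has no solution.
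\item[(c)] For every $\Lambda$ there are $B\in(0,1]$ and fixed Stage 1 disturbances with the following property. For every $I_0\le T/(2N)$, conditionally on any probe that is persistently exciting of order $L+1$, we have $\rgt_T>\Lambda$ with probability at least $\frac12$.
\end{enumerate}
\end{proposition}

By (a), the printed bound forces $NI_0\le T/2$ for large $T$ whenever $N$ and $\delta$ are polylogarithmic in $T$. Take $B=1$, $N=3L$ and $\delta^2=N+1$. The failure probability in (b) then exceeds $4e^{-\delta^2}$, so $N$ must be tied to $\delta$. Next take $\delta=2$ and $N=128\ell^2$. By (c) and Lemma~\ref{lem:probe}, any bound that is uniform in $B\in(0,1]$ fails with probability at least $\frac12(1-2e^{-4})>4e^{-4}$. So the bound must depend on $\sigma$.

\section{Conclusions}\label{sec:con}

The regret of the Liu--Chen algorithm is governed by the distance between the plant and the filter that its Hankel matrices define. A least-squares identity controls this distance and gives a short proof of the $\tilde{\mathcal O}(T^{2/3})$ bound. For random probes shorter than $32m^2\delta^2\ell^2$, our bound retains the factor $\kappa$ of the realized probe, and we do not claim that this length is optimal. We leave open whether $\kappa$ is polynomial for fixed $\delta$ and $N$ of order $L$. That question concerns the least singular value of random Hankel matrices with proportional dimensions; see \cite{onatski}.

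\appendix

\section{Technical Lemma}

\begin{lemma}[{Azuma's inequality for vectors \cite[Theorem 3.5]{pinelis}}]\label{lem:az}
Let $\xi_1,\dots,\xi_k$ be martingale differences in a Euclidean space, with $\|\xi_i\|\le a$ almost surely. For every $\delta>0$,
\[
\mathbb P\bigl(\|\xi_1+\dots+\xi_k\|>a\delta\sqrt{2k}\bigr)\le2e^{-\delta^2}.
\]
\end{lemma}

\section{Proofs for Section~\ref{sec:est}}

\subsection{Proof of Lemma~\ref{lem:est}}

Condition on the Stage 1 disturbances. The vectors $\langle u^{(i)},u^d\rangle x^{(i)}$ are then independent. Since $\mathbb Eu^{(i)}=0$ and $\mathbb E\,u^{(i)}u^{(i)\top}=I$, equation \eqref{eq:plant} shows that each has mean $x^d_{1:N}$. Each has norm at most
\[
\sqrt{mN}\cdot\sqrt N(\beta\sqrt m+W)\le mN(\beta+W).
\]
Apply Lemma~\ref{lem:az} to the centered vectors with $a=2mN(\beta+W)$, divide by $I_0$, and use $2\sqrt2<3$. \qed

\subsection{Proof of Lemma~\ref{lem:pred}}

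Every vector $(y;\xi)\in\R^{mL+n}$ of norm at most $\sigma$ is a window $b_n(v)$ with $\|v\|_\infty\le1$: steer the state to $\xi$ in $n$ steps with the least-norm input, then apply $y$. By Definition~\ref{def:k}, $Z$ has full row rank and $\sigma_{\min}(Z)\ge\sigma/\kappa$.

Both $\|\hZ-Z\|$ and $\|\hY-Y\|$ are at most $\delta_d\le\sigma/(8\kappa)$, because each error $\hat x^d_t-x^d_t$ occurs at most once in each matrix. Hence $\hZ$ has full row rank, and
\[
\|\hZ^+\|\le2\kappa/\sigma,\qquad \|\hZ^+Z\|\le\|\hZ^+\hZ\|+\|\hZ^+\|\delta_d\le2 .
\]
From $\hZ\hZ^+=I$ and $Y=HZ$ we get the least-squares identity
\[
\hH-H=E\hZ^+,\qquad E=(\hY-Y)-H(\hZ-Z).
\]
Only the state rows of $\hZ-Z$ are nonzero, and $H$ multiplies them by $A^{L-1}$. So $\|E\|\le2\delta_d$. Consequently, for $\|v\|_\infty\le1$ and any $s$,
\begin{equation}\label{eq:two}
\|\hH-H\|\le\frac{4\kappa\delta_d}{\sigma}\le\frac{1-\rho}2,\qquad
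\|(\hH-H)b_s(v)\|\le\kappa\|E\hZ^+Z\|\le\frac{1-\rho}2\,\eta .
\end{equation}
In particular, the block $\hH_2$ formed by the last $n$ columns of $\hH$ satisfies $\|\hH_2\|\le\rho+\frac{1-\rho}2=\frac{1+\rho}2$.

Now let $\|v\|_\infty\le1$ and $e=\hP_\theta v-Pv$. Fix $t\ge1$, and let $v'$ be $v$ with $v_t$ replaced by $\theta v_t$. Then $Pv'$ and $Pv$ agree up to and including time $t$. Subtracting \eqref{eq:H} from \eqref{eq:filter} gives
\[
e_t=\hH_2e_{t-L+1}+(\hH-H)\,b_{t-L+1}(v').
\]
By \eqref{eq:two}, $\|e_t\|\le\frac{1+\rho}2\|e_{t-L+1}\|+\frac{1-\rho}2\eta$. Since $L\ge2$ and $e_t=0$ for $t\le0$, induction gives $\|e\|_\infty\le\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

\emph{The bound on $\kappa$.} Write $\det(zI-A^r)=\sum_{j=0}^nq_jz^{n-j}$, so that $q_0=1$. The eigenvalues of $A^r$ have modulus at most $\rho^r\le1/(3n)$. Therefore
\[
\sum_{j\ge1}|q_j|\le\Bigl(1+\frac1{3n}\Bigr)^n-1<\frac12 .
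\]
The filter $(Qv)_t=\sum_jq_jv_{t-jr}$ is thus invertible on bounded signals, with $\|Q^{-1}\|_\infty\le2$. For $k\ge nr$, the coefficient of $v_{s-1-k}$ in $(PQv)_s$ is $\sum_jq_jA^{k-jr}B$, which vanishes by the Cayley--Hamilton theorem. Hence there is a matrix $F$, independent of $s$ and $v$, such that
\[
b_s(Qv)=F\,v_{s-nr:s+L-1}.
\]

Let $\|v\|_\infty\le1$. The vector $(Q^{-1}v)_{s-nr:s+L-1}$ has norm at most $2\sqrt\ell$. By hypothesis it equals $\sum_{i=0}^{N-\ell}a_iu^d_{i:i+\ell-1}$ for some $a$ with $\|a\|\le4\sqrt{m\ell}$. Applying $F$ gives
\[
b_s(v)=\sum_ia_i\,b_{i+nr}(Qu^d)=\sum_{j=0}^nq_j\sum_{i=0}^{N-\ell}a_i\,b_{i+(n-j)r}(u^d).
\]
All the indices $i+(n-j)r$ lie in $[0,N-L]$. So $b_s(v)=Z\alpha$ with $\|\alpha\|\le\|a\|\sum_j|q_j|\le6\sqrt{m\ell}$.

\emph{The random probe.} The $(j,k)$ block of $S=\Hk_\ell(u^d)\Hk_\ell(u^d)^\top$ is $\sum_{i=0}^{N-\ell}u^d_{i+j}(u^d_{i+k})^\top$, for $0\le j,k<\ell$. Since $N\ge2\ell$,
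\[
\mathbb ES=\frac{N-\ell+1}{mN}\,I\succeq\frac I{2m}.
\]
Center each product, and group the products by their later time index $i+\max\{j,k\}$. This writes $S-\mathbb ES$ as a sum of $N$ martingale differences. Each of them has in every block at most one centered product, of Frobenius norm at most $1/N$. Lemma~\ref{lem:az} with $a=\ell/N$ gives
\[
\|S-\mathbb ES\|_F\le\delta\ell\sqrt{2/N}\le\frac1{4m}
\]
with probability at least $1-2e^{-\delta^2}$. On this event $S\succeq I/(4m)$. \qed

\section{Proof for Section~\ref{sec:rgt}}

We prove Lemma~\ref{lem:rgt}. Let $V=2LDW$, so that $\eta V\le W$.

\emph{Boundedness.} Suppose $\|u_s\|\le V$ for all $s<t$. The operator $P-\hP_0$ is strictly causal, so \eqref{eq:imc} gives $\|\hw_s-\omega_s\|\le\eta V\le W$ for all $s\le t$. Then $\|u_t\|\le LD\cdot2W=V$. By induction, throughout Stage 2,
\begin{equation}\label{eq:bdd}
\|\hw-\omega\|_\infty\le\eta V,\qquad\|\hw\|_\infty\le2W,\qquad\|M*\hw\|_\infty\le V\quad(M\in\MM).
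\end{equation}
Let $\bar x(M)=P(M*\hw)+\omega$ be the response of the true plant to the simulated input. By \eqref{eq:imc} and \eqref{eq:bdd},
\begin{equation}\label{eq:sim}
\|\tilde x(M)-\bar x(M)\|_\infty\le2\eta V\qquad(M\in\MM).
\end{equation}
For every $M$ we have $\|M*\hw\|_\infty\le2W\sqrt L\,\|M\|_F$, and also $\|\hP_1\|_\infty\le\beta+1$. Each $f_t$ is a convex function composed with an affine map, and these bounds give
\[
\|\nabla f_t\|_F\le\Gamma:=2GW\sqrt L\,(2+\beta).
\]

\emph{Decomposition.} Fix $M\in\MM$. The regret in round $t$ is
\[
\bigl[c_t(u_t,x_t)-f_t(M_t)\bigr]+\bigl[f_t(M_t)-f_t(M)\bigr]+\bigl[f_t(M)-c_t(u^M_t,x^M_t)\bigr].
\]
In the first bracket the two inputs coincide. Since $\|M_t-M_{t-k}\|_F\le k\lambda\Gamma$,
\[
\|x_t-\bar x_t(M_t)\|=\Bigl\|\sum_{k=1}^tA^{k-1}B\bigl((M_{t-k}-M_t)*\hw\bigr)_{t-k}\Bigr\|
\le\frac{2W\sqrt L\,\beta\lambda\Gamma}{1-\rho}.
\]
With \eqref{eq:sim}, the first bracket is at most $\lambda\Gamma^2/(1-\rho)+2G\eta V$.

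For the second bracket, convexity and the nonexpansiveness of the projection give
\[
\|M_{t+1}-M\|_F^2\le\|M_t-M\|_F^2-2\lambda\bigl(f_t(M_t)-f_t(M)\bigr)+\lambda^2\Gamma^2 .
\]
Also $\|M_0-M\|_F^2\le\|M\|_F^2\le nLD^2$. So these brackets sum to at most $nLD^2/(2\lambda)+\lambda\Gamma^2T/2$.

In the third bracket the inputs differ by $M*(\hw-\omega)$, which has norm at most $LD\eta V$. The signal $\bar x(M)-x^M$ is the image of this difference under $P$. With \eqref{eq:sim}, the third bracket is at most $G(1+\beta)LD\eta V+2G\eta V$.

The regret of Stage 2 is therefore at most
\[
\frac{nLD^2}{2\lambda}+\frac{3\lambda\Gamma^2T}{2(1-\rho)}+GV\bigl(4+(1+\beta)LD\bigr)\eta T .
\]
Substituting $\lambda=2LD/(G\sqrt T)$ finishes the proof. \qed

\section{Proof for Section~\ref{sec:nec}}

We prove Proposition~\ref{prop}, which is not used in Theorem~\ref{thm}. The comparator plays $\omega_t=w_{t-1}$. Each exploration round adds at least $\sqrt2-\sqrt{5/4}>\frac14$ to the regret. In Stage 2 the comparator pays $1$ in every round but one, where it pays $\sqrt{5/4}$. Hence
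\begin{equation}\label{eq:low}
\rgt_T\ge T_s/4+\max_{\text{Stage 2}}|u_t|-2,
\end{equation}
where an empty maximum is $0$. This gives (a). In (b) and (c), Stage 2 has at least $T/2>2L$ rounds.

(b) With probability $2^{1-N}$ the probe is constant, so all rows of $\Hk_L(u^d)$ are equal. The learner plays $u_0=0$ and $u_1=\frac12$. The next input window contains both $\frac12$ and $0$, so it is outside the range of $\Hk_L(u^d)$.

(c) Fix a probe that is persistently exciting of order $L+1$. Let $U=\Hk_L(u^d)$ and let $y=(0,\dots,0,\frac12)$, a row of length $N-L+1$. Deleting the last column of $U$ leaves rank $L$, so $y$ is outside the row space of $U$.

Call a row $a$ with first entry $0$ \emph{good} if $[U;a]$ has full row rank and the coefficients $(p_1,\dots,p_L,h)=y[U;a]^+$ satisfy $h\ne0$ and $(p_1,\dots,p_{L-1})\ne0$. One good row is $a=y+gU$, where $g\ne0$ is orthogonal to the first column of $U$. Indeed, then $h=1$ and $p=-g$, and $g$ cannot be supported on its last entry because $u^d_{L-1}\ne0$. Goodness is the nonvanishing of rational functions of $a$, so almost every row with first entry $0$ is good. There are finitely many probes, so we can fix one $a$ that is good for all those considered.

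First take $B=0$. For small $\tau>0$, give every rollout the disturbances with $\omega_{0:N-1}=(\tau a,0,\dots,0,\frac12)$. Then $\hat x^d=\xi\omega$, where $\xi=I_0^{-1}\sum_i\langle u^{(i)},u^d\rangle$. This is a multiple of a sum of independent signs, so $\xi\neq0$ with probability at least $\frac12$. On that event $\hZ=[U;\xi\tau a]$ and $\hY=\xi y+\mathcal O(\tau)$. As $\tau\to0$, the first $L$ entries of $\hH$ tend to $\xi p$, and its last entry $\hH_2=(h+\mathcal O(\tau))/\tau$ diverges.

In Stage 2 we have $u=\omega-z$ with $z=\hP_0u$, where $\omega_1=\frac12$ and $\omega_t=0$ otherwise. Suppose $u_0,\dots,u_{2L}$ stayed bounded along a sequence $\tau\to0$. Since $|\hH_2|\to\infty$, recursion \eqref{eq:filter} would force $z_t\to0$, and so $u_t\to\omega_t$, for $t\le L$. But $z_t=0$ for $t\le1$, so the same recursion gives $z_t\to\xi p_{L+1-t}/2$ for $2\le t\le L$. This contradicts $(p_1,\dots,p_{L-1})\ne0$. Hence $\max_{t\le2L}|u_t|\to\infty$.

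There are finitely many probes, rollout inputs and values of $I_0$. So one $\tau$ makes this maximum exceed $\Lambda+2$ in all cases with $\xi\ne0$. The pseudoinverse is continuous at matrices of full rank, so the same holds for all small $B>0$. Now \eqref{eq:low} gives (c). \qed

\end{document}
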